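\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\zsp}{z_{\mathrm{SP}}}
\newcommand{\zng}{z^{\mathrm{ng}}}

\title{Short partial paths suffice to approximate\\ the set partitioning bound for vehicle routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The set partitioning formulation of the capacitated vehicle routing problem has a strong linear relaxation, but its value is NP-hard to compute. Tractable substitutes, such as $p$-step formulations and $ng$-routes, forbid repeated visits only locally. In this paper, we bound what they lose, for arbitrary demands and arbitrarily long routes. In every metric space, the $p$-step formulation with load-indexed flow conservation attains the set partitioning bound up to a factor $1+\varepsilon$ and an additive term. That term is $O(\varepsilon^{-3})$ times the largest length of an optimal tour through the depot and $n/p$ of the $n$ customers. For random customers in the plane, the relative loss is $O(p^{-1/5})$, and for $ng$-routes with neighborhoods of size $g$ it is $O(g^{-1/10})$. Hence, on such instances, a constant $p$ or $g$ achieves any prescribed accuracy, whatever the number of customers and the vehicle capacity. We also show that neither the load index nor the additive term can be dropped, and that the convergence is no faster than polynomial in the worst case.
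\end{abstract}

\section{Introduction}

Exact methods for the capacitated vehicle routing problem (CVRP) depend on good linear programming bounds. The usual reference is the bound $\zsp$ of the set partitioning (SP) formulation, which has one variable for each route. Computing $\zsp$ is NP-hard \cite{dms}. The difficulty is that routes must be elementary, that is, must not repeat a customer, and it is most severe when routes are long. Solvers therefore impose elementarity only locally, by excluding short cycles \cite{iv} or by using $ng$-routes \cite{bmr}.

Munari, Dollevoet and Spliet \cite{mds} proposed the $p$-step formulations, whose variables are partial paths with $p$ arcs; see also \cite{pj}. This family runs from the vehicle flow formulation to the SP formulation. They showed that the bound does not decrease when $p$ is multiplied by an integer, although it is not monotone in $p$. They asked whether some $p$ combines a strong relaxation with good practical performance. Their results order the bounds, but they leave open whether $p$ must grow with the length of the routes for the bound to come near $\zsp$.

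We show that it need not, provided that flow is conserved at each pair of a customer and a load, and that the instance is spread out in the following sense. Let $\tau(x)$ be the largest length of an optimal tour through the depot and at most $\lceil x\rceil$ customers. For every metric instance and every $\varepsilon\in(0,1]$, the resulting $p$-step bound $z_p$ satisfies
\begin{equation}\label{eq:intro}
z_p\le \zsp\le(1+\varepsilon)z_p+O(\varepsilon^{-3})\,\tau(\varepsilon^3n/p).
\end{equation}
Neither the capacity nor the demands appear in the error term. Thus, a substantial gap is possible only if $n/p$ customers already force a tour whose length is comparable to $\zsp$. In the unit square, $\tau(n/p)=O(\sqrt{n/p})$, whereas $z_p=\Omega(\sqrt n)$ for random customers. We obtain $\zsp/z_p\le1+O(p^{-1/5})$ on large random instances. The same method gives a ratio of $1+O(g^{-1/10})$ for the standard $ng$-route relaxation with $g$ nearest neighbors.

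Both results follow from Theorem \ref{thm:main}, which turns a fractional solution with cycles into one without cycles. The cycles of all vehicles are removed, pooled, and dealt out again so thinly that a vehicle rarely receives a customer twice. The main difficulty is to respect the capacity while paying only once for the travel to and from the depot.

The closest earlier work is by You \cite{you}, who asks why small $ng$-neighborhoods work so well. He proves that they lose at most a factor $1+\kappa$, where $\kappa$ is the largest ratio between the cost of serving a customer alone and the cost of a permitted cycle at that customer. For long routes and uniformly scattered customers in the plane, $\kappa$ is of order at least $\sqrt{n/g}$. He also obtains a factor of three relative to the integer optimum, for unit demands, by adding $O(\log n)$ customers to each neighborhood. We know of no earlier guarantee for these relaxations that tends to one independently of $n$ and of the capacity. Bramel and Simchi-Levi \cite{bsl} prove that the SP bound is asymptotically tight in a random model in which routes do not grow with $n$. Frieze and Pegden \cite{fp} prove that 2-factors with long cycles approximate the traveling salesman tour on random points. Their cycles are integral and uncapacitated, so they are disjoint from the outset.

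Several ingredients of our proof are borrowed. They are tour partitioning \cite{hr,ag}, parity correction \cite{chr}, linear grouping from bin packing \cite{fl}, farthest-point clustering \cite{gon}, and independent sampling from a fractional solution, used for vehicle routing in \cite{fm}, among others. Indexing arcs or partial paths by a resource is also a known modeling device \cite{ppu,sf}.

Section \ref{sec:form} defines the relaxations. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:app} applies it to $p$-steps and $ng$-routes. Section \ref{sec:lim} examines which features of the guarantees are necessary, and what remains true for the original formulation of \cite{mds}.

\section{VRP formulations and their relaxations}\label{sec:form}

The customers $1,\dots,n$ and the depot $0$ are located in a metric space with distance $c$. Several of them may share a location. Customer $i$ has an integer demand $q_i$ with $1\le q_i\le Q$, where $Q$ is the vehicle capacity. The fleet is unlimited, except in Section \ref{sec:fleet}.

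\subsection{Set partitioning formulation}

A \emph{string} is a sequence of customers, whose entries we call \emph{visits}. Its \emph{load} $q(\cdot)$ is the sum of the demands of its visits, counted with repetition. It is \emph{elementary} if no customer is repeated. A \emph{walk} $W$ is a nonempty string of load at most $Q$. Its cost $c(W)$ is the length of the trip from the depot through $W$ and back. A \emph{route} is an elementary walk.

A \emph{plan} $\lambda$ gives a weight $\lambda_W\ge0$ to each walk, and has cost $c(\lambda)=\sum_W\lambda_Wc(W)$. The \emph{coverage} of a customer is the weighted number of visits to it. The value $\zsp$ is the least cost of a plan of routes in which every customer has coverage one. Surplus visits can be deleted without increasing the cost, so
\begin{equation}\label{eq:cover}
\zsp\le c(\lambda)/\beta\quad\text{if $\lambda$ is a plan of routes with all coverages at least $\beta>0$.}
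\end{equation}

\subsection{The $p$-step formulations}

Let $n+1$ be a copy of the depot, and let $q_0=q_{n+1}=0$. A \emph{$p$-step} is an elementary path that has exactly $p$ arcs, or that starts at $0$ and has between $1$ and $p$ arcs. It contains a customer, node $0$ can only be its first node, and node $n+1$ can only be its last. For a $p$-step $s$, let $i_s$ and $j_s$ be its first and last nodes, $c_s$ its length, and $q_s$ the demand of its nodes other than $i_s$. Let $e^s_i=1$ if $i$ is a node of $s$ other than $j_s$, and $e^s_i=0$ otherwise.

We use a variable $\lambda_{s\ell}\ge0$ for each integer load $\ell\le Q-q_s$ with which a vehicle may leave $i_s$. Here $\ell=0$ if $i_s=0$, and $\ell\ge q_{i_s}$ otherwise. Variables outside these ranges are read as zero. The \emph{load-indexed $p$-step bound} is
\begin{align}
z_p=\min\ &\sum_{s,\ell}c_s\lambda_{s\ell}\label{eq:p1}\\
\text{s.t. }&\sum_{s,\ell}e^s_i\lambda_{s\ell}=1,&&i=1,\dots,n,\label{eq:p2}\\
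&\sum_{s:\,i_s=i}\lambda_{s\ell}=\sum_{s:\,j_s=i}\lambda_{s,\ell-q_s},&&i=1,\dots,n,\ \ \ell=1,\dots,Q.\label{eq:p3}
\end{align}
For fixed $p$ there are $O(n^{p+1}Q)$ variables. Constraints \eqref{eq:p3} describe a flow in an acyclic network. Hence, every solution decomposes into a plan of the same cost and of coverage one, whose walks are concatenations of $p$-steps. Conversely, every route can be cut into $p$-steps, starting from its end. Thus $z_p\le\zsp$.

The original formulation in \cite{mds} has no index $\ell$, and conserves flow only at each customer. With $x_{ij}$ denoting the total flow on arc $(i,j)$, it imposes the capacity through
\begin{equation}\label{eq:mtz}
\varphi_j\ge\varphi_i+q_jx_{ij}-Q(1-x_{ij})\ \text{ for all arcs},\qquad q_i\le\varphi_i\le Q\ \text{ for all customers}.
\end{equation}
We write $\tilde z_p$ for its bound. We also consider an aggregated bound $\bar z_p$, in the spirit of \cite{dms}. It is obtained from \eqref{eq:p1}--\eqref{eq:p3} by adding \eqref{eq:mtz} and keeping only two combinations of the equations \eqref{eq:p3} for each customer: their sum, and their sum with multipliers $\ell$. Clearly $\tilde z_p\le\bar z_p$.

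\subsection{The $ng$-route relaxation}

For $1\le g\le n$, let $N_w$ consist of the $g$ customers nearest to customer $w$, including $w$, with ties broken arbitrarily. A walk is an \emph{$ng$-route} if, between any two visits to a customer $v$, it visits some $w$ with $v\notin N_w$. Let $\zng_g$ be the least cost of a plan of $ng$-routes with coverage one. Then $\zng_g\le\zsp$. The dynamic program that generates $ng$-routes has $O(2^gnQ)$ states.

\section{From walks to elementary routes}\label{sec:main}

A \emph{cycle} of a string $(v_1,\dots,v_t)$ is an interval $[a,b]$ of positions with $a<b$ and $v_a=v_b$. Its \emph{base} is the customer $v_a$. Two cycles are \emph{disjoint} if they share at most an endpoint.

Fix a finite set $\mathcal H$ of points of the metric space, called \emph{stations}, that includes the depot. The stations are used only in the analysis. Let $L$ be the length of a shortest tour through $\mathcal H$, and let $r(v)$ be the distance from $v$ to its nearest station. For a walk $W$, let $\rho(W)$ be the largest sum of $r(\text{base})$ over a family of pairwise disjoint cycles of $W$. For a plan $\lambda$, put $R(\lambda)=\sum_W\lambda_W\rho(W)$.

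\begin{theorem}\label{thm:main}
Let $\lambda$ be a plan in which every customer has coverage one. For every set of stations and every integer $m\ge15$,
\[
\zsp\le\Big(1+\frac{12}{m}\Big)c(\lambda)+13R(\lambda)+24m^3L.
\]
\end{theorem}

The bound in \cite{you} charges each repeated visit with a trip to the depot. Theorem \ref{thm:main} charges only a family of disjoint cycles, and each of them pays only for a trip to the nearest station.

Put $\delta=1/m$. The proof passes through an intermediate object. A \emph{staged walk} is a walk divided into nonempty elementary \emph{pieces}, with a \emph{stop} at some station between every two consecutive pieces. Its cost includes the travel to and from these stations. Plans of staged walks are defined as before. We first reduce to staged walks with $O(m)$ stops, and then exchange their pieces.

\subsection{Pooling the cycles}

The \emph{greedy splitting} of a string reads it from left to right and starts a new piece whenever the next customer already occurs in the current piece. It uses the least possible number of elementary pieces. Moreover, the first customers of the second and later pieces are bases of pairwise disjoint cycles, since each of them also occurs in the preceding piece.

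\begin{proposition}\label{prop:pool}
Let $\lambda$ have coverage one. There is a plan $\mu$ of staged walks, each with at most $6m$ stops, such that all coverages lie in $[1-\delta,1]$ and
\[
c(\mu)\le(1+7\delta)c(\lambda)+10R(\lambda)+2m^3L.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: skeletons and fragments.} Consider a walk $W=(v_1,\dots,v_t)$ with $\lambda_W>0$. Divide it into consecutive \emph{chunks} as follows. A chunk starts with the next available visit. It is extended as long as its load stays at most $\delta Q$ and its length, from its first visit to its last, stays at most $\delta c(W)$.

Each chunk other than the last would violate one of these limits if the next visit were added. The length limit accounts for fewer than $m$ chunks, because the extended chunks share no arc. The load limit accounts for fewer than $2m$, because each visit lies in at most two extended chunks. So there are at most $3m$ chunks.

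Within a chunk, start at the first position $a$, and let $b\ge a$ be the last position of the chunk with $v_b=v_a$. Keep visit $b$, erase visits $a,\dots,b-1$, and repeat from position $b+1$. If $b>a$, we call the cycle $[a,b]$ a \emph{loop} and the kept visit $b$ its \emph{anchor}. The kept visits of all chunks form the \emph{skeleton} $W^\circ$. The loops are disjoint, and their lengths add up to $c(W)-c(W^\circ)$. A chunk containing a loop has at least two visits, so it satisfies both limits. Therefore, an erased visit $v$ with anchor $u$ satisfies
\begin{equation}\label{eq:near}
q_v\le\delta Q\qquad\text{and}\qquad 2c(u,v)\le\delta c(W).
\end{equation}

The kept customers of one chunk are distinct, so the greedy splitting of $W^\circ$ has at most $3m$ pieces. Before each piece other than the first, insert a stop at the station nearest to its first customer. Disjoint cycles of $W^\circ$ give disjoint cycles of $W$. Hence, the staged skeleton costs at most $c(W^\circ)+2\rho(W)$.

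For each loop $[a,b]$, split the erased string $(v_a,\dots,v_{b-1})$ greedily, and call the pieces \emph{fragments}. The \emph{path} of a fragment runs through its visits and ends at the next visit of $W$, which it does not serve. These paths partition the arcs of the loops. Extend each path at both ends to the nearest station. In each loop, the path ends are the base of the loop, twice, and the first customers of the later fragments, twice each. Each of these two kinds of ends comes from a family of disjoint cycles of $W$. Thus, the extended paths of $W$ have total length at most
\begin{equation}\label{eq:frag}
c(W)-c(W^\circ)+4\rho(W).
\end{equation}

\emph{Step 2: classes.} Let $F_W$ be the total erased load of $W$, and define
\[
f_W=\max\{0,\lfloor F_W/(\delta Q)\rfloor-2\},\qquad\theta_W=f_W\delta Q/F_W,
\]
with $\theta_W=0$ if $f_W=0$. Then $0\le\theta_W\le1$ and
\begin{equation}\label{eq:res}
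(1-\theta_W)F_W\le3\delta Q.
\end{equation}
For a fragment $P$ of $W$, let $A_P$ be the part of $W^\circ$ up to and including the anchor of $P$, and let $B_P$ be the rest of $W^\circ$.

If $f_W\ge1$, put $P$ in the \emph{regular class} $(\alpha,f)$, where $\alpha=\lceil q(A_P)/(\delta Q)\rceil$ and $f=f_W$. Its weight there is $\theta_W\lambda_W$, and the \emph{spacing} of this class is $D=f\delta Q$. In addition, put every fragment of every $W$ in a single \emph{residual class}, with weight $(1-\theta_W)\lambda_W$ and spacing $D=Q/2$. There are at most $m(m-2)+1\le m^2$ classes. Every spacing is at least $\delta Q$, and every weight is at most one.

Let $P$ and $P'$ lie in the same regular class, with $P'$ a fragment of $W'$. Then $q(A_P)\le q(A_{P'})+\delta Q$ and $F_{W'}\ge D+2\delta Q$. Since $q(A_{P'})+q(B_{P'})+F_{W'}\le Q$, it follows that
\begin{equation}\label{eq:fit}
q(A_P)+(D+\delta Q)+q(B_{P'})\le Q.
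\end{equation}

\emph{Step 3: a random trip for each class.} Fix a class. Select each of its fragments independently, with probability $\delta$ times its weight. Regard the extended paths of the selected fragments as edges between stations, and add a shortest tour of $\mathcal H$. Pair the stations of odd degree consecutively along this tour, and double the stretch of the tour within each pair. The resulting multigraph is connected and all its degrees are even. An Euler circuit gives a closed trip from the depot that serves every selected fragment, in one of the two directions. Its length is at most $2L$ plus the lengths of the selected extended paths.

Represent the served visits, in the order of the trip, by consecutive half-open intervals of the real line, starting at $0$, with lengths equal to their demands. Draw $U$ uniformly from $[0,D)$, and \emph{mark} each visit whose interval contains one of $U,U+D,U+2D,\dots$. As $q_v\le\delta Q\le D$, a served visit $v$ is marked with probability exactly $q_v/D$. Cut the trip immediately after every marked visit. Each resulting \emph{section} has load at most $D+\delta Q$. The first section starts at the depot, and the last one ends there.

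At a marked visit $v$, in a fragment $P$ of $W$, we complete the two adjacent sections as follows.
\begin{itemize}
\item In the residual class, both are joined directly to the depot. This adds $2c(0,v)\le c(W)$ to the cost. Each completed section has load at most $Q/2+\delta Q\le Q$.
\item In a regular class, let $u$ be the anchor of $P$. The section that ends at $v$ continues to a stop at the station nearest to $u$, and then follows $B_P$ to the depot. The section that starts at $v$ is preceded by $A_P$ and a stop at the same station. Both $A_P$ and $B_P$ keep their internal stops from the staged skeleton. By \eqref{eq:near}, the added cost is at most
\begin{equation}\label{eq:mark}
c(W^\circ)+2\rho(W)+4r(u)+2c(u,v)\le c(W^\circ)+6\rho(W)+\delta c(W).
\end{equation}
By \eqref{eq:fit}, each completed section has load at most $Q$.
\end{itemize}

If a customer occurs in several selected fragments of the class, delete all but one of these visits. The sections are now elementary. Discard empty pieces together with the stops they make redundant, and shortcut every point that is neither a served visit nor a stop. We obtain staged walks with at most $2(3m-1)+2=6m$ stops each.

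\emph{Step 4: the plan.} Give each staged walk a weight equal to $m$ times the expected number of times it is produced in Step 3, over all classes. For each $W$ with $f_W=0$, add its staged skeleton with weight $\lambda_W$. This defines $\mu$.

If $f_W\ge1$, then $m$ times the expected number of marks on fragments of $W$ in regular classes is
\[
\frac{\theta_W\lambda_WF_W}{f_W\delta Q}=\lambda_W.
\]
Each such mark uses one full copy of $W^\circ$. Thus, every skeleton visit of every $W$ keeps exactly its weight $\lambda_W$.

Next, suppose that the fragments of one class that contain customer $i$ have total weight $y$, so that $y\le1$. The probability that at least one of them is selected lies between $1-e^{-\delta y}\ge(1-\delta)\delta y$ and $\delta y$. These fragments therefore contribute between $(1-\delta)y$ and $y$ to the coverage of $i$. Summing over the classes and the skeletons shows that all coverages lie in $[1-\delta,1]$.

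It remains to add up the cost. The tours of $\mathcal H$ contribute at most $m\cdot m^2\cdot2L$. The extended paths of $W$ contribute at most $\lambda_W$ times \eqref{eq:frag}. Its skeleton, with the connections at regular marks, contributes at most $\lambda_W$ times the right-hand side of \eqref{eq:mark}. By \eqref{eq:res}, its residual marks have total weight $(1-\theta_W)\lambda_WF_W/(Q/2)\le6\delta\lambda_W$, and each costs at most $c(W)$. So $W$ contributes at most $\lambda_W\big((1+7\delta)c(W)+10\rho(W)\big)$, as required.
\end{proof}

\subsection{Exchanging the pieces}

Different pieces of a staged walk may still share many customers. We now let each vehicle continue, at every stop, with the next piece of a random nearby vehicle that has collected at least as much load.

\begin{proposition}\label{prop:exch}
Let $\mu$ be a plan of staged walks with at most $k\ge1$ stops each, and with coverages $y_i\le1$. There is a plan of routes with coverages at least $(1-\delta)y_i$ and cost at most $(1+\delta)c(\mu)+3km^2L$.
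\end{proposition}

\begin{proof}
Give each stop the weight of its walk, and define its \emph{level} as the load collected before it. Order all stops by the position of their station on a shortest tour of $\mathcal H$. Divide them into consecutive \emph{cells} of weight exactly $km^2$, followed by a \emph{remainder} of smaller weight. Order the stops of each cell by level, and divide them into $km$ consecutive \emph{groups} of weight $m$. To make these divisions exact, we may replace a walk by finitely many copies whose weights add up to its weight.

Build a network with a source, a sink, and one node for each group that is not the lowest in its cell. Each piece of each walk becomes an arc, whose flow is the weight of the walk.
\begin{itemize}
\item Its tail is the group of the preceding stop. The tail is the source instead if there is no preceding stop, or if that stop lies in a lowest group or in the remainder.
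\item Its head is the group immediately above the group of the following stop. The head is the sink instead if there is no following stop, or if that stop lies in a highest group or in the remainder.
\end{itemize}
Every group node has inflow $m$ and outflow $m$. Let $\ell(G)$ be the least level in group $G$, and put $\ell(\text{source})=0$ and $\ell(\text{sink})=Q$. For the arc of a piece $P$, the load of its walk at the end of $P$ is at least $\ell(\text{tail})+q(P)$ and at most $\ell(\text{head})$. Hence, the network is acyclic, and the pieces on any path from source to sink have total load at most $Q$.

Decompose the flow into paths by the memoryless rule: at a group node, take each outgoing arc with probability equal to its flow divided by $m$, independently of the past. By induction in topological order, each arc receives exactly its flow. Condition on a path using a given arc that serves customer $i$. It subsequently uses any other given arc with probability at most $\delta$ times the flow of that arc. So it serves $i$ again with probability at most $\delta y_i\le\delta$. Keeping only the last visit to each customer on each path therefore gives routes with coverages at least $(1-\delta)y_i$.

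Let each piece include the travel from the preceding stop and to the following stop, or from and to the depot at the ends of its walk. Then the pieces cost $c(\mu)$ in total, and we must add the links between them. For a cell $\Gamma$, let $L_\Gamma$ be the length of the tour from its first station to its last, so that $\sum_\Gamma L_\Gamma\le L$. Let $\bar c_\Gamma$ be the weighted mean distance from its stops to the depot.

The links at the group nodes of $\Gamma$ have total weight $km^2-m$, and each has length at most $L_\Gamma$. The lowest and highest groups need links to the depot of total weight $2m$, each of length at most $\bar c_\Gamma+L_\Gamma$. Twice the distance from a stop to the depot is at most the cost of its staged walk. As each walk has at most $k$ stops, this gives $\sum_\Gamma2km^2\bar c_\Gamma\le k\,c(\mu)$. The links of all cells therefore cost at most
\[
(km^2+m)L+2m\sum_\Gamma\bar c_\Gamma\le2km^2L+\delta c(\mu).
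\]
Finally, a stop in the remainder needs two links to the depot, of total length at most $L$. These add at most $km^2L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:pool}, and then Proposition \ref{prop:exch} with $k=6m$. By \eqref{eq:cover},
\[
\zsp\le\frac{(1+\delta)\big((1+7\delta)c(\lambda)+10R(\lambda)+2m^3L\big)+18m^3L}{(1-\delta)^2}.
\]
We have $(1+12\delta)(1-\delta)^2-(1+\delta)(1+7\delta)=2\delta-30\delta^2+12\delta^3\ge0$ for $\delta\le1/15$. The coefficients of $R(\lambda)$ and $m^3L$ increase with $\delta$, and at $\delta=1/15$ they are less than $13$ and $24$.
\end{proof}

\section{Guarantees for $p$-steps and $ng$-routes}\label{sec:app}

\subsection{General metrics}

We first record a way to choose stations. Start from the depot, and add $\lceil x\rceil$ times a customer farthest from the stations chosen so far. Let $r^*$ be the largest value of $r$ over the customers at the end. If $r^*>0$, then any two stations are at least $r^*$ apart. Hence, in all cases,
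\begin{equation}\label{eq:net}
xr^*\le L\le\tau(x).
\end{equation}

\begin{corollary}\label{cor:metric}
For every metric instance, every $p\ge1$ and every integer $m\ge15$,
\[
\zsp\le\Big(1+\frac{12}{m}\Big)z_p+37m^3\,\tau\Big(\frac{n}{pm^3}\Big).
\]
The same holds with $z_p$ replaced by the bound given by all walks that have no cycle of fewer than $p$ arcs.
\end{corollary}

\begin{proof}
Decompose an optimal $p$-step solution into a plan $\lambda$. A walk made of $j$ such steps has at least $(j-1)p$ visits. No cycle lies within a single $p$-step, so every cycle has one of the $j-1$ meeting points in its interior. Thus, a walk with $t$ visits has at most $t/p$ disjoint cycles. This is also true of a walk with no cycle of fewer than $p$ arcs. The visits of $\lambda$ have total weight $n$, so for any stations
\begin{equation}\label{eq:R}
R(\lambda)\le r^*n/p.
\end{equation}
Choose the stations by \eqref{eq:net} with $x=n/(pm^3)$. Then $R(\lambda)\le m^3L$, and Theorem \ref{thm:main} gives the claim.
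\end{proof}

Taking $m=\lceil15/\varepsilon\rceil$ gives \eqref{eq:intro}. For $ng$-routes, let $\sigma(v)$ be the radius of the smallest closed ball about $v$ that contains $g$ customers.

\begin{corollary}\label{cor:ng}
Let $m\ge15$ be an integer. If the stations satisfy $r(v)\le\sigma(v)/m$ for every customer $v$, then
\[
\zsp\le\Big(1+\frac{25}{m}\Big)\zng_g+24m^3L.
\]
\end{corollary}

\begin{proof}
In an $ng$-route, a cycle with base $v$ passes through some $w$ with $v\notin N_w$. All customers of $N_w$ lie within $c(v,w)$ of $w$. So $\sigma(v)\le2c(v,w)$, which is at most the length of the cycle. It follows that $\rho(W)\le c(W)/m$ for every $ng$-route $W$. Now apply Theorem \ref{thm:main} to an optimal plan.
\end{proof}

\subsection{Euclidean instances}

Suppose that the depot and the customers lie in $[0,1]^d$, with $d\ge2$. Below, $C$ denotes constants that depend only on $d$. We use the classical fact that any $t\ge1$ points of the cube have a tour of length at most $Ct^{1-1/d}$ \cite{few}. Put
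\[
\gamma=\frac{d-1}{d+3}.
\]

\begin{theorem}\label{thm:euclid}
For all locations, all demands and every capacity,
\begin{align}
\zsp-z_p&\le Cp^{-\gamma}\big(z_p+n^{1-1/d}\big)&&\text{if }n\ge p^4,\label{eq:e1}\\
\zsp-\zng_g&\le Cg^{-\gamma/d}\big(\zng_g+n^{1-1/d}\big)&&\text{if }n\ge g.\label{eq:e2}
\end{align}
Inequality \eqref{eq:e1} holds for every $n$ if $\gamma$ is replaced by $(d-1)/(4d)$.
\end{theorem}

\begin{proof}
For \eqref{eq:e1}, use Corollary \ref{cor:metric} with $m=15\lceil p^\gamma\rceil$. As $n\ge p^4$, we have $n/(pm^3)\ge30^{-3}$, so
\[
m^3\tau\big(n/(pm^3)\big)\le Cm^{3/d}(n/p)^{1-1/d}\le Cp^{-\gamma}n^{1-1/d}.
\]
For arbitrary $n\ge p$, take $m=15\lceil p^{(d-1)/(4d)}\rceil$ and bound the same term by $Cm^3(n/p)^{1-1/d}$. If $n<p$, then no $p$-step starts at a customer, and $z_p=\zsp$.

For \eqref{eq:e2}, we adapt the stations to the local density of customers. Call a dyadic cube of side $2^{-j}$ \emph{heavy} if at least $g$ customers lie within distance $\sqrt d\,2^{-j}$ of it. The unit cube is heavy, and so is the parent of any other heavy cube. A customer is within this distance of at most $C$ cubes of side $2^{-j}$. Hence, at most $\min\{2^{jd},Cn/g\}$ cubes of that side are heavy.

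For a customer $v$ with $\sigma(v)>0$, let $j(v)\ge0$ satisfy $\sqrt d\,2^{-j(v)-1}<\sigma(v)\le\sqrt d\,2^{-j(v)}$. A dyadic cube of side $2^{-j(v)}$ containing $v$ is heavy. Divide every heavy cube with $j\le\max_vj(v)$ into $m^d$ equal subcubes, and place a station at the center of each. Then
\[
r(v)\le\sqrt d\,2^{-j(v)}/(2m)<\sigma(v)/m.
\]
The customers with $\sigma(v)=0$ occupy at most $n/g$ locations. Make these locations and the depot stations as well; they can be connected to the others at cost $C(n/g)^{1-1/d}$.

The stations of a heavy cube of side $2^{-j}$ can be connected to each other, and to those of its parent, at cost $Cm^{d-1}2^{-j}$. Doubling the resulting tree gives
\[
L\le C(n/g)^{1-1/d}+Cm^{d-1}\sum_{j\ge0}2^{-j}\min\{2^{jd},n/g\}\le Cm^{d-1}(n/g)^{1-1/d}.
\]
The last step holds because the terms grow geometrically until $2^{jd}$ reaches $n/g$, and decay geometrically afterwards. Corollary \ref{cor:ng} now gives
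\[
\zsp\le(1+25/m)\zng_g+Cm^{d+2}(n/g)^{1-1/d}.
\]
Taking $m=15\lceil g^{\gamma/d}\rceil$ proves \eqref{eq:e2}.
\end{proof}

\begin{corollary}\label{cor:random}
Let the customers be independent random points of $[0,1]^d$, each with a density bounded by $\phi$. There is a constant $C'$, depending only on $d$ and $\phi$, such that with probability $1-e^{-\Omega(n)}$,
\[
\zsp\le(1+C'p^{-\gamma})\,z_p\qquad\text{and}\qquad\zsp\le(1+C'g^{-\gamma/d})\,\zng_g.
\]
This holds simultaneously for all $p\le n^{1/4}$, all $g\le n$, all depots in the cube, all demands and all capacities.
\end{corollary}

\begin{proof}
Put $t=\frac12(2\phi n)^{-1/d}$, and call a customer \emph{isolated} if no other customer lies within distance $t$ of it. Each customer is isolated with probability at least $1-n\phi(2t)^d=1/2$. By a volume comparison, at most $3^d$ isolated customers lie within distance $t$ of any point. So moving one customer changes the number of isolated customers by at most $C$. By the bounded differences inequality \cite{mcd}, this number is at least $n/3$ with probability $1-e^{-\Omega(n)}$.

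Neither relaxation allows two consecutive visits to the same customer. Hence, at least $n/3-3^d$ customers are entered, with weight one each, only by arcs longer than $t$. Both bounds are therefore $\Omega(n^{1-1/d})$, and Theorem \ref{thm:euclid} completes the proof.
\end{proof}

\section{Scope and limitations of the guarantees}\label{sec:lim}

\subsection{The load index}

The next result shows that Corollary \ref{cor:metric} fails if the load is balanced only on average at each customer. The reason is that fractional vehicles can then hand load to one another.

\begin{proposition}\label{prop:agg}
For every $p$ there is a sequence of metric instances with unit demands on which
\[
\liminf\zsp/\bar z_p\ge6/5\qquad\text{and}\qquad\limsup\zsp/z_p\le1+13/p.
\]
On these instances $\tau(n/p)\le(1/p+o(1))\,\zsp$.
\end{proposition}

\begin{proof}
Let $h\ge2$ run through the multiples of $p$, and let $Q=4h+1$. The depot has position $0$. There are $4h$ customers at each of the positions $1,\dots,h-1$, and $3h$ customers at position $h$. We call these $h(4h-1)$ customers \emph{near}. A further $h(4h-1)$ \emph{far} customers have position $2h$. The distance between distinct nodes with positions $x$ and $x'$ is $\max\{1,|x-x'|\}$, which is a metric.

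Consider three kinds of elementary paths.
\begin{center}
\begin{tabular}{lcccc}
Positions visited&Weight&Initial load&Final load&Length\\ \hline
$0,1,\dots,h$&$2h$&$0$&$h$&$h$\\
$h$, then $4h-1$ far customers, then $h$&$h$&$1$&$4h+1$&$6h-2$\\
$h,h-1,\dots,0$&$2h$&$3h$&$4h-1$&$h$
\end{tabular}
\end{center}
Spread each weight uniformly over all paths of its kind. The paths have $h$ or $4h$ arcs, so they can be cut into $p$-steps. By symmetry, \eqref{eq:p2} holds. Equations \eqref{eq:p3} hold except at position $h$. There, the incoming and outgoing flows both equal $3h$, and the incoming and outgoing loads both equal $6h^2+h$. By symmetry, the two aggregated equations hold at each customer. Every arc has flow at most $1/2$, so $\varphi\equiv1$ satisfies \eqref{eq:mtz}. Thus $\bar z_p\le10h^2$.

Now take a route with $a$ near and $b$ far customers, so that $a+b\le Q$. If $b=0$, it costs at least $a$. If $b\ge1$, it costs at least
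\[
4h+b-1=Q+b-2\ge(1-2/Q)(a+2b).
\]
Summing over a plan gives $\zsp\ge(1-2/Q)\,3h(4h-1)=(12-o(1))h^2$.

For the second claim, take as stations the depot and one customer at each position. Then $r^*\le1$ and $L\le4h=o(n)$, while $z_p\ge n$. Theorem \ref{thm:main} and \eqref{eq:R} give $\limsup\zsp/z_p\le1+12/m+13/p$ for every $m\ge15$. Finally, visiting customers in order of position shows that $\tau(x)\le4h+\lceil x\rceil$.
\end{proof}

Since $\tilde z_p\le\bar z_p$, the example also applies to the original formulation. That formulation does satisfy a guarantee with one more term, which is negligible when the capacity is very large.

\begin{proposition}\label{prop:orig}
For every metric instance, every $p\ge1$ and every integer $m\ge2$,
\[
\Big(1-\frac1m\Big)\zsp\le\tilde z_p+\frac4Q\sum_{i=1}^nq_ic(0,i)+4m\,\tau\Big(\frac n{pm}\Big).
\]
\end{proposition}

\begin{proof}
Take an optimal solution of the original formulation, and let each $p$-step $s$ serve the customers with $e^s_i=1$. A $p$-step that starts at a customer serves $p$ customers, so such steps have total weight at most $n/p$. By flow conservation, the steps that end at a customer have the same total weight. Choose stations by \eqref{eq:net} with $x=n/(pm)$. Extending all steps to their nearest stations then costs at most $2r^*n/p\le2mL$.

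Select each step independently with probability $\lambda_s/m$, and join the selected steps into one trip as in Step 3 of Proposition \ref{prop:pool}. Its expected length is at most $\tilde z_p/m+4L$. Each customer belongs to the set $V$ served by the trip with probability between $(1-1/m)/m$ and $1/m$. Tour partitioning turns any tour through the depot and $V$ into routes serving $V$, at an extra cost of at most $(4/Q)\sum_{i\in V}q_ic(0,i)$ \cite{ag,btv}. Weight each route by $m$ times its probability, and apply \eqref{eq:cover}.
\end{proof}

\subsection{The rate and the additive term}

The following example is a geometric version of the clustered instances in \cite{mds}.

\begin{proposition}\label{prop:rate}
Neither exponent in Theorem \ref{thm:euclid} can be replaced by a number larger than $(d-1)/d$.
\end{proposition}

\begin{proof}
Let $g=p$ and $t=2\lceil p^{1/d}\rceil$. The customers form $k^d$ clusters, namely the translates of $\{1,\dots,t\}^d$ by the vectors in $2t\{0,\dots,k-1\}^d$. The depot is at $(-t,\dots,-t)$, the demands are one, and $Q=n=(kt)^d$.

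As $t$ is even, each cluster has a Hamiltonian cycle with unit arcs. Give weight $k^{-d}$ to the walk that goes around it $k^d$ times. These walks have coverage one and total cost at most $n+Cn^{1/d}$. They are concatenations of $p$-steps, because $t^d\ge p+1$. They are also $ng$-routes. Indeed, given $v$, choose a corner $w$ of its cluster that differs from $v$ by at least $t/2$ in each coordinate. At least $(t/2)^d\ge g$ customers are strictly nearer to $w$ than $v$ is, so $v\notin N_w$.

A plan of routes with coverage one enters each customer with weight one, by arcs of length at least one. It enters each cluster with weight at least one, by arcs of length at least $t$. Thus $\zsp\ge n+(t-1)n/t^d$. For large $k$, both gaps are $\Omega(np^{-(d-1)/d})$. Dividing all distances by a factor of order $n^{1/d}$ places the instance in the unit cube and proves the claim.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no bound computable in polynomial time satisfies \eqref{eq:intro} on all metric instances without the additive term. This follows from a simple strengthening of the hardness result in \cite{dms}.

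\begin{proposition}
There is an $\varepsilon_0>0$ such that approximating $\zsp$ within a factor $1+\varepsilon_0$ is NP-hard, even for metric instances with unit demands.
\end{proposition}

\begin{proof}
For some $\varepsilon_1>0$, it is NP-hard to approximate the length of an optimal traveling salesman tour within a factor $1+\varepsilon_1$ when all distances are $1$ or $2$ \cite{py,almss}. To such an instance, add a depot at distance $n$ from all $n$ cities, and put $Q=n$. Let $H$ be the length of a shortest Hamiltonian path of the cities.

A path through $j$ cities extends to a Hamiltonian path at cost at most $2(n-j)$. So a route with $j$ customers costs at least $2n+H-2(n-j)\ge(j/n)(2n+H)$. It follows that $\zsp=2n+H\le4n$. The optimal tour has length at least $n$, and it differs from $H$ by at most $2$. Hence, any $\varepsilon_0<\varepsilon_1/4$ will do.
\end{proof}

\subsection{Limited fleets}\label{sec:fleet}

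Write $z_p(K)$ and $\zsp(K)$ for the bounds with at most $K$ vehicles, and suppose that the first is finite. Adding $\nu/2$ to all depot distances preserves the triangle inequality. It adds $\nu$ to the cost of every walk, and at most $\nu$ to $\tau$. Applying Corollary \ref{cor:metric} for every $\nu\ge0$, and then linear programming duality, gives
\[
\zsp(K')\le\Big(1+\frac{12}m\Big)z_p(K)+37m^3\tau\Big(\frac n{pm^3}\Big),\qquad K'=\Big(1+\frac{12}m\Big)K+37m^3.
\]
Thus, the guarantee extends to large fleets, up to a small relative increase in their size.

\section{Conclusions}

We have shown that local elementarity recovers almost all of the set partitioning bound, unless a small fraction of the customers already forces a long tour. For random Euclidean instances, the required length of the partial paths, or size of the $ng$-neighborhoods, does not grow with the number of customers or with the capacity. This answers the question of \cite{mds} as far as the strength of the relaxation is concerned, and it shows that balancing the load on average is not enough.

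Our constants are large, so the results make no prediction for the small values of $p$ and $g$ used in computations. In the plane, the best exponent lies between $1/5$ and $1/2$ for $p$-steps, and between $1/10$ and $1/2$ for $ng$-routes; we have not determined either. The proof reorders and reverses partial paths, so it does not cover time windows or asymmetric costs.

\begin{thebibliography}{99}\small
\bibitem{ag} K. Altinkemer and B. Gavish. Heuristics for unequal weight delivery problems with a fixed error guarantee. \emph{Oper. Res. Lett.} 6 (1987), 149--158.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45 (1998), 501--555.
\bibitem{bmr} R. Baldacci, A. Mingozzi and R. Roberti. New route relaxation and pricing strategies for the vehicle routing problem. \emph{Oper. Res.} 59 (2011), 1269--1283.
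\bibitem{btv} J. Blauth, V. Traub and J. Vygen. Improving the approximation ratio for capacitated vehicle routing. arXiv:2011.05235.
\bibitem{bsl} J. Bramel and D. Simchi-Levi. On the effectiveness of set covering formulations for the vehicle routing problem with time windows. \emph{Oper. Res.} 45 (1997), 295--301.
\bibitem{chr} N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, Carnegie Mellon University, 1976.
\bibitem{dms} T. Dollevoet, P. Munari and R. Spliet. A $p$-step formulation for the capacitated vehicle routing problem. \emph{Transp. Sci.} 60 (2026), 87--100.
\bibitem{fl} W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica} 1 (1981), 349--355.
\bibitem{few} L. Few. The shortest path and the shortest road through $n$ points. \emph{Mathematika} 2 (1955), 141--144.
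\bibitem{fp} A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. arXiv:1501.01944.
\bibitem{fm} Z. Friggstad and T. M\"omke. Approximating multiple-depot capacitated vehicle routing via LP rounding. arXiv:2510.05321.
\bibitem{gon} T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.} 38 (1985), 293--306.
\bibitem{hr} M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. \emph{Math. Oper. Res.} 10 (1985), 527--542.
\bibitem{iv} S. Irnich and D. Villeneuve. The shortest-path problem with resource constraints and $k$-cycle elimination for $k\ge3$. \emph{INFORMS J. Comput.} 18 (2006), 391--406.
\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.
\bibitem{mds} P. Munari, T. Dollevoet and R. Spliet. A generalized formulation for vehicle routing problems. arXiv:1606.01935.
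\bibitem{py} C. H. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. \emph{Math. Oper. Res.} 18 (1993), 1--11.
\bibitem{ppu} A. Pessoa, M. Poggi de Arag\~ao and E. Uchoa. Robust branch-cut-and-price algorithms for vehicle routing problems. In \emph{The Vehicle Routing Problem: Latest Advances and New Challenges}, Springer, 2008.
\bibitem{pj} B. Petersen and M. K. Jepsen. Partial path column generation for the vehicle routing problem with time windows. International Network Optimization Conference, 2009.
\bibitem{sf} L. Sippel and M. Forbes. Enhancements of fragment based algorithms for vehicle routing problems. arXiv:2411.13151.
\bibitem{you} Z. R. You. What should a column remember? An anatomy of the $ng$-route relaxation. arXiv:2612.19839.
\end{thebibliography}

\end{document}
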